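\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage{times}
\usepackage{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\bbC}{\mathbb C}
\newcommand{\F}{\mathrm F}
\newcommand{\rmi}{\mathrm i}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ttr}{\mathtt r}
\newcommand{\ttL}{\mathtt L}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\newcommand{\bg}{\mathbf g}
\newcommand{\bh}{\mathbf h}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bU}{\mathbf U}
\newcommand{\bX}{\mathbf X}
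\newcommand{\bZ}{\mathbf Z}
\newcommand{\bzero}{\mathbf 0}
\newcommand{\btheta}{\boldsymbol\theta}
\newcommand{\bfeta}{\boldsymbol\eta}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bzeta}{\boldsymbol\zeta}
\newcommand{\myendproof}{\hfill$\square$}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Rem}[Th]{Remark}
\newtheorem{As}[Th]{Assumption}

\title{Dimension-free expansions in error-in-operator regression\\
via a complex shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the bias and variance expansions of Noskov,
Puchkin, and Spokoiny for the error-in-operator estimate in random design linear
regression. The estimate and its rescaled residual form a complex vector which solves a
linear system perturbed by a small cubic term. The variance expansion follows by
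subtracting the population system from the empirical one, and the bias expansion by
eliminating the residual. The argument also strengthens both results. The ridge parameter
can be any positive number, the effective rank of the design covariance replaces its
square, and the constants are smaller.
\end{abstract}

\tableofcontents

\section{Introduction}

Linear regression with many covariates is the basic test case for the theory of
overparametrized learning. Work on minimum norm interpolation and ridge regression
\citep{bartlett20, cheng24} has shown that the prediction error is governed by the
spectrum of the design covariance, and that the number of covariates need not enter the
bounds at all. This paper concerns guarantees of that kind for an estimate which fits the
covariance together with the regression vector.

Let $(\bX, Y), (\bX_1, Y_1), \dots, (\bX_n, Y_n)$ be i.i.d.\ elements of $\R^d \times \R$
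with $Y_j = \bX_j^\top \btheta^\circ + \eps_j$, and put
\[
    \Sigma = \E \bX \bX^\top, \quad
    \widehat\Sigma = \frac1n \sum_{j = 1}^n \bX_j \bX_j^\top, \quad
    \bU = \frac1n \sum_{j = 1}^n \bX_j \eps_j, \quad
    \bZ = \frac1n \sum_{j = 1}^n \bX_j Y_j = \widehat\Sigma \btheta^\circ + \bU.
\]
Fix $\mu, \lambda > 0$. For a symmetric matrix $S$ and a vector $\bz$, consider the
following function of $\btheta, \bfeta \in \R^d$ and $A \in \R^{d \times d}$:
\begin{equation}
    \label{eq:objective}
    \ttL_{S, \bz}(\btheta, \bfeta, A)
    = \frac12 \|\bz - \bfeta\|^2 + \frac12 \|\bfeta - A\btheta\|^2
    + \frac{\mu^2}2 \|S - A\|_\F^2 + \frac\lambda2 \|\btheta\|^2.
\end{equation}
The \emph{error-in-operator estimate} $\widehat\btheta$ and its population version
$\btheta^*$ are defined by
\[
    (\widehat\btheta, \widehat\bfeta, \widehat A) \in \argmin \ttL_{\widehat\Sigma, \bZ},
    \qquad
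    (\btheta^*, \bfeta^*, A^*) \in \argmin \ttL_{\Sigma, \Sigma\btheta^\circ}.
\]
Minimizers exist by coercivity, and all statements below hold for every choice of them.

The main results of \citet[Theorems 2.3 and 2.4]{noskov25} are expansions of the bias
$\btheta^* - \btheta^\circ$ and of the stochastic term $\widehat\btheta - \btheta^*$ with
explicit dimension-free remainders. Their proof works in dimension $2d + d^2$. It places
the minimizers in a region where \eqref{eq:objective} is convex, controls the variation of
the Hessian there, and extracts the leading terms from Schur complements. With its
auxiliary results, it takes some seventy pages. \citet{spokoiny25} treats more general
operators and penalties by applying a general theory of stochastically linear smooth
models. There the estimate is restricted to a local set, and the leading terms are written
through the inverse of the full Hessian. We know of no other proof of the two expansions.

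We use only the first-order optimality conditions and one comparison of objective values.
Let $\tau = \sqrt{2\lambda}$. We show that the vector
$\widehat\bx = \widehat\btheta + \rmi (\bZ - \widehat A \widehat\btheta) / \tau \in \bbC^d$
satisfies
\[
    (\widehat\Sigma - \rmi \tau I_d) \, \widehat\bx + \tau N(\widehat\bx) = \bZ,
\]
where $N$ is an explicit cubic map, proportional to $\mu^{-2}$ and independent of the
sample. The data enter this equation linearly, and the inverse of
$\widehat\Sigma - \rmi \tau I_d$ has norm at most $1 / \tau$ for every sample. These two
facts replace both the localization and the analysis of the Hessian.

Several ingredients are known. After minimization in $\bfeta$, the objective
\eqref{eq:objective} is a Tikhonov-regularized total least squares problem. Elimination of
the operator, and the normal equations with a modified ridge parameter that result from it,
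are standard in that subject \citep{golub99, beck06}. Regularization of a symmetric system
by an imaginary shift is usually credited to \citet{faddeeva65}. Its real form is the
augmented system for the solution and the residual (see, e.g., \citealp{zhdanov12}).
\citet[Lemmata B.2 and H.3]{noskov25} already compare objective values and subtract
optimality conditions in order to get rough preliminary bounds. Our concentration argument
is that of \citet{zhivotovskiy24}. What we add is the observation that, in the variable
$\widehat\bx$, the subtraction gives the entire expansion.

\medskip
\noindent\textbf{Contribution.}
\begin{itemize}
    \item We prove both expansions of \citet{noskov25} from scratch, including the
    concentration inequality they require. No result from the literature is used.
    \item We remove all their conditions on $\lambda$. It suffices that
    $\mu \geq 2 \|\btheta^\circ\|$ and $n \geq \ttr(\Sigma) + \log(4 / \delta)$, where
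    $\ttr(\Sigma)$ is the effective rank and $1 - \delta$ is the confidence level.
    \item We obtain smaller remainders. The bias remainder is of order $\mu^{-2}$ instead
    of $\mu^{-1}$, and the stochastic one involves $\ttr(\Sigma)$ instead of
    $\ttr(\Sigma)^2$.
\end{itemize}

\noindent\textbf{Notation.}\quad
We write $\|\cdot\|$ for the Euclidean norm on $\R^d$ or $\bbC^d$ and for the induced
operator norm. A real matrix has the same operator norm on both spaces. The Frobenius norm
is $\|\cdot\|_\F$. A non-zero positive semidefinite matrix $P$ has effective rank
$\ttr(P) = \Tr(P) / \|P\| \geq 1$. For a random variable $\xi$, we put
$\|\xi\|_{\psi_1} = \inf\{s > 0 : \E e^{|\xi| / s} \leq 2\}$, and for a random vector
$\bxi$, we put $\|\bxi\|_{\psi_1} = \sup_{\|\bu\| = 1} \|\bu^\top \bxi\|_{\psi_1}$. In the
proofs we abbreviate
\[
    t = \|\btheta^\circ\|, \qquad \tau = \sqrt{2\lambda}, \qquad E = \widehat\Sigma - \Sigma.
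\]

\noindent\textbf{Paper organization.}\quad
Section \ref{sec:results} states the two expansions and checks that they imply the original
ones. They are proved in Sections \ref{sec:bias} and \ref{sec:variance}. Appendix
\ref{sec:concentration} contains the proof of the concentration inequality.

\section{Bias and variance of the error-in-operator estimate}
\label{sec:results}

We work under Assumptions 2.1 and 2.2 of \citet{noskov25}. In the first of them, we have
absorbed their scalar parameter into the matrix $M$.

\begin{As}
    \label{as:design}
    For some $C_X > 0$, the vector $\bxi = \Sigma^{-1/2} \bX$ satisfies
    \[
        \log \E \exp\{\bxi^\top M \bxi\} \leq \Tr(M) + C_X^2 \|M\|_\F^2
        \quad \text{for all $M \in \R^{d \times d}$ with $C_X \|M\|_\F \leq 1$.}
    \]
\end{As}

\begin{As}
    \label{as:noise}
    The noise satisfies $\E(\eps_1 \,|\, \bX_1) = 0$ and
    $\sigma = \|\Sigma^{-1/2} \bX_1 \eps_1\|_{\psi_1} < \infty$.
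\end{As}

The leading terms of the expansions are built from the vectors
\[
    \bb_\lambda = -2\lambda (\Sigma^2 + 2\lambda I_d)^{-1} \btheta^\circ
    \quad \text{and} \quad
    \bzeta = \Sigma \bU - \Sigma (\widehat\Sigma - \Sigma) \bb_\lambda
    - (\widehat\Sigma - \Sigma) \Sigma \bb_\lambda.
\]

\begin{Th}
    \label{th:bias}
    Let $\lambda, \mu > 0$ and $\mu \geq \|\btheta^\circ\|$. Then, for $\alpha = 0$ and
    for $\alpha = 1/2$,
    \[
        \left\| \Sigma^\alpha (\btheta^* - \btheta^\circ - \bb_\lambda) \right\|
        \leq \frac{\|\btheta^\circ\|^2}{2\mu^2} \, \|\Sigma^\alpha \bb_\lambda\|.
    \]
\end{Th}

\begin{Th}
    \label{th:variance}
    Let Assumptions \ref{as:design} and \ref{as:noise} hold, let $\lambda > 0$, and let
    $\mu \geq 2 \|\btheta^\circ\| > 0$. Take $\delta \in (0, 1)$ with
    $\ttr(\Sigma) + \log(4 / \delta) \leq n$ and put
    \[
        \Delta = 12 \left( \frac{\sigma \|\Sigma\|^{1/2}}{\|\btheta^\circ\|}
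        + 2 C_X \|\Sigma\| \right) \sqrt{\frac{\ttr(\Sigma) + \log(4 / \delta)}n}.
    \]
    Then, with probability at least $1 - \delta$,
    \begin{equation}
        \label{eq:variance}
        \left\| \Sigma^{1/2} \left( \widehat\btheta - \btheta^*
        - (\Sigma^2 + 2\lambda I_d)^{-1} \bzeta \right) \right\|
        \leq \frac{\|\btheta^\circ\| \Delta^2}{\lambda^{3/4}}
        + \frac{\|\btheta^\circ\|^3 \Delta^3}{\mu^2 \lambda^{5/4}}
        + \frac{2 \|\btheta^\circ\|^3 \Delta}{\mu^2 \lambda^{1/4}}.
    \end{equation}
\end{Th}

Let us verify that these statements contain the original ones, constants included.
Positivity of $\lambda$ and $\mu$, and of $\|\btheta^\circ\|$ in the second theorem, is
implicit in the originals, whose bounds divide by these quantities. Theorem 2.3 of
\citet{noskov25} has $\mu \geq 420 \|\btheta^\circ\|$ among its hypotheses and asserts that
\[
    \|\btheta^* - \btheta^\circ - \bb_\lambda\|
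    \leq 210 \left( \frac{\|\btheta^\circ\|}\mu
    + \frac{\|\Sigma\| \|\bb_\lambda\|}{\mu \sqrt\lambda} \right) \|\bb_\lambda\|.
\]
This follows from Theorem \ref{th:bias} with $\alpha = 0$. Their Theorem 2.4 requires
$\mu \geq 112 \|\btheta^\circ\|$ and $n \geq 4 \ttr(\Sigma)^2 + \log(4 / \delta)$, which
imply our hypotheses, as well as a second condition on $n$ and five conditions involving
$\lambda$. It bounds the left-hand side of \eqref{eq:variance}, with probability at least
$1 - 13\delta / 2$, by
\begin{equation}
    \label{eq:original}
    \frac{19 \|\btheta^\circ\| \Psi}{\sqrt3 \, \lambda^{3/4}}
    + \frac{19 \|\btheta^\circ\| \Psi^{3/2}}{9 \lambda^{5/4}}
    + \frac{\|\btheta^\circ\|}{\lambda^{1/4}}
    \left( \frac{289 \|\btheta^\circ\|^2}{\mu^2} + \frac{\|\bb_\lambda\|}{160 \mu} \right)
    \sqrt\Psi,
\end{equation}
where
\[
    \sqrt\Psi = 14 \left( \frac{\sigma \|\Sigma\|^{1/2}}{\|\btheta^\circ\|}
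    + 2 C_X \|\Sigma\| \right) \sqrt{\frac{\ttr(\Sigma)^2 + \log(4 / \delta)}n}.
\]
Since $\Delta \leq \sqrt\Psi$ and $\|\btheta^\circ\| \leq \mu$, each of the three terms in
\eqref{eq:variance} is at most the corresponding term in \eqref{eq:original}.

\begin{Rem}
    Theorem \ref{th:bias} with $\alpha = 1/2$ and Theorem \ref{th:variance} show that
    $\widehat\btheta - \btheta^\circ$ equals
    $\bb_\lambda + (\Sigma^2 + 2\lambda I_d)^{-1} \bzeta$ up to a remainder controlled in
    the prediction norm. The risk bound of \citet[Corollary 2.7]{noskov25} is derived from
    this representation by estimating the explicit linear term. We do not revisit that
    step or their analysis of the optimization algorithm.
\end{Rem}

Probability enters only through the following inequality, which covers both
$\widehat\Sigma - \Sigma$ and $\bU$. It is a variant of
\citet[Theorem 1]{zhivotovskiy24}. For sub-Gaussian sample covariance matrices, bounds of
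this order are due to \citet{koltchinskii17}.

\begin{Th}
    \label{th:concentration}
    Let $P \in \R^{p \times p}$ and $Q \in \R^{q \times q}$ be non-zero positive
    semidefinite matrices of effective rank at most $r$. Let $W_1, \dots, W_n$ be i.i.d.\
    random $p \times q$ matrices such that
    \begin{equation}
        \label{eq:mgf}
        \log \E \exp\{\ba^\top W_1 \bc\} \leq (\ba^\top P \ba) (\bc^\top Q \bc)
    \end{equation}
    for all $\ba \in \R^p$ and $\bc \in \R^q$ for which the right-hand side is at most
    $1$. If $\delta \in (0, 1)$ and $\ell = r + \log(4 / \delta) \leq n$, then, with
    probability at least $1 - \delta / 2$,
    \[
        \bigg\| \frac1n \sum_{j = 1}^n W_j \bigg\|
        \leq 12 \sqrt{\frac{\|P\| \|Q\| \, \ell}n}.
    \]
\end{Th}

\section{Proof of Theorem \ref{th:bias}}
\label{sec:bias}

The next lemma contains everything we use about the minimizers, here and in Section
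\ref{sec:variance}.

\begin{Lem}
    \label{lem:optimality}
    Let $S$ be symmetric and let $\bz = S \btheta^\circ + \bu$. If $(\btheta, \bfeta, A)$
    minimizes $\ttL_{S, \bz}$ and $\bv = (\bz - A\btheta) / \tau$, then
    \begin{equation}
        \label{eq:system}
        S \btheta + \tau \left( 1 + \frac{\|\btheta\|^2}{2\mu^2} \right) \bv = \bz,
        \qquad
        S \bv - \tau \left( 1 - \frac{\|\bv\|^2}{2\mu^2} \right) \btheta = \bzero,
    \end{equation}
    and
    \begin{equation}
        \label{eq:ball}
        \|\btheta\|^2 + \|\bv\|^2 \leq t^2 + \|\bu\|^2 / \tau^2.
    \end{equation}
\end{Lem}

\begin{proof}
The optimal $\bfeta$ is the midpoint of $\bz$ and $A\btheta$. Hence $(\btheta, A)$ minimizes
\[
    4 \min_{\bfeta} \ttL_{S, \bz}(\btheta, \bfeta, A)
    = \|\bz - A\btheta\|^2 + 2\mu^2 \|A - S\|_\F^2 + \tau^2 \|\btheta\|^2.
\]
Comparison with the value at $(\btheta^\circ, S)$ gives \eqref{eq:ball}. The gradients in
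$\btheta$ and in $A$ vanish, that is,
\[
    A^\top \bv = \tau \btheta
    \quad \text{and} \quad
    A = S + \frac{\tau}{2\mu^2} \, \bv \btheta^\top.
\]
Substituting this $A$ into $A\btheta + \tau\bv = \bz$ and $A^\top \bv = \tau\btheta$ gives
\eqref{eq:system}.
\end{proof}

Apply the lemma with $(S, \bu) = (\Sigma, \bzero)$ and call the resulting pair
$(\btheta^*, \bv^*)$. Multiply the first equation in \eqref{eq:system} by $\Sigma$ and use
the second to eliminate $\Sigma \bv^*$:
\[
    \Sigma^2 (\btheta^* - \btheta^\circ) + \kappa \tau^2 \btheta^* = \bzero,
    \quad \text{where} \quad
    \kappa = \left( 1 + \frac{\|\btheta^*\|^2}{2\mu^2} \right)
    \left( 1 - \frac{\|\bv^*\|^2}{2\mu^2} \right).
\]
Let $\gamma = t^2 / (2\mu^2) \leq 1/2$. By \eqref{eq:ball}, the two factors of $\kappa$ lie
in $[1, 1 + \gamma]$ and $[1 - \gamma, 1]$. Thus $|\kappa - 1| \leq \gamma$, and in
particular $\kappa > 0$. The last display and the definition of $\bb_\lambda$ give
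\[
    (\Sigma^2 + \kappa\tau^2 I_d) (\btheta^* - \btheta^\circ)
    = -\kappa \tau^2 \btheta^\circ
    = \kappa (\Sigma^2 + \tau^2 I_d) \bb_\lambda.
\]
Subtracting $(\Sigma^2 + \kappa\tau^2 I_d) \bb_\lambda$ from both sides, we find that
\[
    \btheta^* - \btheta^\circ - \bb_\lambda
    = (\kappa - 1) \, (\Sigma^2 + \kappa\tau^2 I_d)^{-1} \Sigma^2 \, \bb_\lambda.
\]
The matrix $(\Sigma^2 + \kappa\tau^2 I_d)^{-1} \Sigma^2$ has norm at most $1$ and commutes
with $\Sigma^\alpha$, which proves the theorem.
\myendproof

\section{Proof of Theorem \ref{th:variance}}
\label{sec:variance}

In Step 1 we show that, with probability at least $1 - \delta$,
\begin{equation}
    \label{eq:event}
    \|\bU\| + 2 t \|E\| \leq t \Delta.
\end{equation}
Steps 2--4 are deterministic. They prove \eqref{eq:variance} for any sample and any number
$\Delta$ satisfying \eqref{eq:event}.

\medskip
\noindent\textbf{Step 1: size of the perturbation.}\quad
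Take $M = \Sigma^{1/2} \ba \bc^\top \Sigma^{1/2}$ in Assumption \ref{as:design}. Then
\[
    \bxi^\top M \bxi - \Tr(M) = \ba^\top (\bX \bX^\top - \Sigma) \bc
    \quad \text{and} \quad
    \|M\|_\F^2 = (\ba^\top \Sigma \ba) (\bc^\top \Sigma \bc).
\]
So the matrices $W_j = \bX_j \bX_j^\top - \Sigma$ satisfy \eqref{eq:mgf} with
$P = Q = C_X \Sigma$. Next, if $\E \xi = 0$, $\E e^{|\xi|} \leq 2$, and $|s| \leq 1$, then
\[
    \E e^{s \xi} \leq 1 + s^2 \sum_{k \geq 2} \frac{\E |\xi|^k}{k!} \leq 1 + s^2 \leq e^{s^2}.
\]
By Assumption \ref{as:noise}, for $\ba \in \R^d$ and $c \in \R$ the variable
$\ba^\top \bX_1 \eps_1 c$ has the form $s\xi$ with such a $\xi$ and
$s^2 = (\ba^\top \Sigma \ba) \, \sigma^2 c^2$. So the $d \times 1$ matrices
$W_j = \bX_j \eps_j$ satisfy \eqref{eq:mgf} with $P = \Sigma$ and $Q = \sigma^2$. (If
$\sigma = 0$, then $\bU = \bzero$ almost surely.) Apply Theorem \ref{th:concentration} to
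both families with $r = \ttr(\Sigma)$. With probability at least $1 - \delta$, we get
\[
    \|E\| \leq 12 C_X \|\Sigma\| \sqrt{\ell / n}
    \quad \text{and} \quad
    \|\bU\| \leq 12 \sigma \|\Sigma\|^{1/2} \sqrt{\ell / n},
\]
and these bounds imply \eqref{eq:event}.

\medskip
\noindent\textbf{Step 2: complex form of the optimality conditions.}\quad
For $\bx = \btheta + \rmi \bv$ with $\btheta, \bv \in \R^d$, define
\[
    N(\bx) = \frac{\|\btheta\|^2 \bv + \rmi \|\bv\|^2 \btheta}{2\mu^2}.
\]
The equations \eqref{eq:system} are the real and imaginary parts of
$(S - \rmi\tau I_d) \bx + \tau N(\bx) = \bz$. Lemma \ref{lem:optimality} therefore provides
vectors $\widehat\bx$ and $\bx^*$, with real parts $\widehat\btheta$ and $\btheta^*$, such
that
\begin{align}
    \label{eq:empirical}
    (\widehat\Sigma - \rmi\tau I_d) \widehat\bx + \tau N(\widehat\bx)
    &= \widehat\Sigma \btheta^\circ + \bU,
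    & \|\widehat\bx\|^2 &\leq t^2 + \|\bU\|^2 / \tau^2, \\
    \label{eq:population}
    (\Sigma - \rmi\tau I_d) \bx^* + \tau N(\bx^*)
    &= \Sigma \btheta^\circ,
    & \|\bx^*\|^2 &\leq t^2.
\end{align}
Subtracting, we see that $\by = \widehat\bx - \bx^*$ satisfies
\begin{equation}
    \label{eq:difference}
    (\widehat\Sigma - \rmi\tau I_d) \by
    = \bU - E (\bx^* - \btheta^\circ) - \tau \big( N(\widehat\bx) - N(\bx^*) \big).
\end{equation}
The derivative of $2\mu^2 N$ at $\bx$ in a unit direction $\ba + \rmi\bc$ equals
\[
    \big( \|\btheta\|^2 \bc + \rmi \|\bv\|^2 \ba \big)
    + 2 \big( (\btheta^\top \ba) \bv + \rmi (\bv^\top \bc) \btheta \big).
\]
Its norm is at most $\|\bx\|^2 + 2 \|\btheta\| \|\bv\| \leq 2 \|\bx\|^2$. Hence $N$ is
$(R^2 / \mu^2)$-Lipschitz on the ball of radius $R$ around the origin. As
$N(\bzero) = \bzero$, this gives
\begin{equation}
    \label{eq:lipschitz}
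    \|N(\bx^*)\| \leq \frac{t^3}{\mu^2}
    \quad \text{and} \quad
    \|N(\widehat\bx) - N(\bx^*)\| \leq \frac{t^2 + \|\bU\|^2 / \tau^2}{\mu^2} \, \|\by\|.
\end{equation}

\medskip
\noindent\textbf{Step 3: a rough bound on $\by$.}\quad
We claim that
\begin{equation}
    \label{eq:rough}
    \tau \|\by\| \leq 5 t \Delta / 2.
\end{equation}
If $\|\bU\| > \tau t$, then
$\tau \|\by\| \leq \tau \|\widehat\bx\| + \tau \|\bx^*\| \leq (\sqrt2 + 1) \|\bU\|$, and the
claim follows from \eqref{eq:event}. If $\|\bU\| \leq \tau t$, then the factor in front of
$\|\by\|$ in \eqref{eq:lipschitz} is at most $2 t^2 / \mu^2 \leq 1/2$. Since
$\widehat\Sigma$ is real symmetric and $\|\bx^* - \btheta^\circ\| \leq 2t$, equation
\eqref{eq:difference} yields
\[
    \tau \|\by\| \leq \|(\widehat\Sigma - \rmi\tau I_d) \by\|
    \leq \|\bU\| + 2 t \|E\| + \tau \|\by\| / 2.
\]
So $\tau \|\by\| \leq 2 t \Delta$ in this case.

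\medskip
\noindent\textbf{Step 4: the leading term and the remainder.}\quad
Put
\[
    G = (\Sigma - \rmi\tau I_d)^{-1} = (\Sigma^2 + \tau^2 I_d)^{-1} (\Sigma + \rmi\tau I_d),
    \qquad
    \bbeta = \rmi\tau G \btheta^\circ = \bb_\lambda - \rmi \Sigma \bb_\lambda / \tau.
\]
By \eqref{eq:population}, we have $\bx^* - \btheta^\circ = \bbeta - \tau G N(\bx^*)$. Insert
this and $\widehat\Sigma = \Sigma + E$ into \eqref{eq:difference}:
\begin{equation}
    \label{eq:expansion}
    \by = G (\bU - E \bbeta) + G \bw,
    \qquad
    \bw = \tau E G N(\bx^*) - E \by - \tau \big( N(\widehat\bx) - N(\bx^*) \big).
\end{equation}
The real part of $G(\bU - E\bbeta)$ is exactly the leading term of the theorem, because
\[
    \re \Big[ (\Sigma + \rmi\tau I_d)
    \big( \bU - E \bb_\lambda + \rmi E \Sigma \bb_\lambda / \tau \big) \Big]
    = \Sigma \bU - \Sigma E \bb_\lambda - E \Sigma \bb_\lambda = \bzeta.
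\]
Since $\re \by = \widehat\btheta - \btheta^*$, the left-hand side of \eqref{eq:variance} is
at most $\|\Sigma^{1/2} G\| \|\bw\|$. Diagonalizing $\Sigma$, we get $\|\tau G\| \leq 1$ and
\[
    \|\Sigma^{1/2} G\| \leq \sup_{s \geq 0} \sqrt{\frac{s}{s^2 + \tau^2}}
    = \frac1{(8\lambda)^{1/4}} \leq \frac{2}{3 \lambda^{1/4}}.
\]
Finally, \eqref{eq:event} gives $\|E\| \leq \Delta / 2$ and $\|\bU\| \leq t\Delta$. We bound
the three terms of $\bw$ in \eqref{eq:expansion} using \eqref{eq:lipschitz} and
\eqref{eq:rough}:
\[
    \|\bw\|
    \leq \frac{t^3 \Delta}{2\mu^2} + \frac{5 t \Delta^2}{4\tau}
    + \frac{5 t^3 \Delta}{2\mu^2} \left( 1 + \frac{\Delta^2}{\tau^2} \right)
    = \frac{5 t \Delta^2}{4 \sqrt{2\lambda}} + \frac{5 t^3 \Delta^3}{4 \mu^2 \lambda}
    + \frac{3 t^3 \Delta}{\mu^2}.
\]
Multiplying the last two displays proves \eqref{eq:variance}.
\myendproof

\appendix

\section{Proof of Theorem \ref{th:concentration}}
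\label{sec:concentration}

We follow the truncated Gaussian argument of \citet[Section 2.2]{zhivotovskiy24}, which
builds on the PAC-Bayesian method (see \citealp{catoni17}). Here it is written as a change
of variables followed by Jensen's inequality. After rescaling $W_j$, $P$, and $Q$, we may
assume that $\|P\| = \|Q\| = 1$. Let $\bg \in \R^p$ and $\bh \in \R^q$ be standard Gaussian
vectors, independent of each other and of the $W_j$. For $M \in \R^{p \times q}$, define
\[
    \Phi(M) = \E_{\bg, \bh} \left[ e^{\bg^\top M \bh} \, \mathbf 1_{2K}(\bg, \bh) \right],
    \quad \text{where} \quad
    K = \{\ba : \ba^\top P \ba \leq 2r\} \times \{\bc : \bc^\top Q \bc \leq 2r\}.
\]
The traces of $P$ and $Q$ are at most $r$, so Markov's inequality and independence give
$\p\big((\bg, \bh) \in K\big) \geq 1/4$.

\medskip
\noindent\textbf{Step 1: a lower bound on $\Phi$.}\quad
Choose $\ba$ and $\bc$ with $\|\ba\|^2 = \|\bc\|^2 = 2r$ and $\ba^\top M \bc = 2r \|M\|$.
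Then $(\ba, \bc)$ lies in the convex set $K$, so $(\ba, \bc) + K \subseteq 2K$. Shifting the
Gaussian integral by $(\ba, \bc)$, we obtain
\[
    \Phi(M) \geq \E_{\bg, \bh} \Big[
    \exp\big\{ (\bg + \ba)^\top M (\bh + \bc) - \ba^\top \bg - \bc^\top \bh - 2r \big\}
    \, \mathbf 1_K(\bg, \bh) \Big].
\]
The set $K$ is a product of two symmetric sets. Conditionally on $(\bg, \bh) \in K$, the
vectors $\bg$ and $\bh$ are therefore independent and centered, and the exponent has mean
$2r \|M\| - 2r$. By Jensen's inequality,
\begin{equation}
    \label{eq:phi}
    \Phi(M) \geq \frac14 \, e^{2r \|M\| - 2r}.
\end{equation}

\noindent\textbf{Step 2: an upper bound on $\E \Phi$.}\quad
Now take
\[
    M = \frac1{8r} \sqrt{\frac\ell n} \, \sum_{j = 1}^n W_j.
\]
For fixed $(\bg, \bh) \in 2K$, we have $(\bg^\top P \bg)(\bh^\top Q \bh) \leq 64 r^2$. As
$\ell / n \leq 1$, condition \eqref{eq:mgf} applies to each of the $n$ independent summands
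of $\bg^\top M \bh$ and bounds its exponential moment by $e^{\ell / n}$. Fubini's theorem
gives $\E \Phi(M) \leq e^\ell$. By \eqref{eq:phi} and Markov's inequality,
\[
    \p\bigg( \bigg\| \frac1n \sum_{j = 1}^n W_j \bigg\| > 12 \sqrt{\frac\ell n} \bigg)
    = \p\big( 2r \|M\| > 3\ell \big)
    \leq 4 e^{2r - 2\ell} = \frac{\delta^2}4 \leq \frac\delta2.
\]
\myendproof

\end{document}
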